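\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern,enumitem,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\MisErr}{\mathsf{MisErr}}
\newcommand{\AbsErr}{\mathsf{AbsErr}}
\newcommand{\Rej}{\mathsf{Ref}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}

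\title{Efficient PAC Learning Suffices for Sequential Prediction\\ under Adversarial Injections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which classes can be learned in polynomial time in the injection model of Goel,
Hanneke, Moran and Shetty, where an adversary mixes arbitrary instances into an i.i.d.\ stream and
abstaining is free only on the injected ones. They are exactly the efficiently PAC learnable classes.
Any PAC learner, proper or not, can be converted into a polynomial-time learner with
$\widetilde O(\poly(n)\sqrt T)$ mistakes and clean abstentions on $n$-bit instances. This holds for an unknown
clean distribution, an adaptive adversary, and censored feedback. We also determine the cost of efficiency
against oblivious adversaries. For VC dimension $d$ and $T\ge\poly(d)$, the best total error with
polynomially many calls to a consistency oracle is $\widetilde\Theta(d\sqrt T)$. With an empirical risk
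minimization (ERM) oracle and full feedback, two calls per round give the minimax rate $O(\sqrt{dT})$.
This answers the question on efficient abstention learning posed by Blanchard, Edelman, Goel, Narayanan
and Yu.
\end{abstract}

\section{Introduction}

A sequential learner receives instances one at a time and must label each before the answer is revealed.
We assume throughout that the labels come from an unknown target $f^\star$ in a class $\F$. When the
instances are i.i.d., predicting well in polynomial time is the same task as efficient PAC learning
\cite{Val84}. When an adversary selects them, the task is harder. If one-way functions exist, some
efficiently PAC learnable class over $\{0,1\}^n$ has no polynomial-time learner with a polynomial mistake
bound \cite{Blu94}.

Goel, Hanneke, Moran and Shetty \cite{GHMS23} proposed a model that contains both kinds of input. Some
rounds are \emph{clean} draws from a fixed distribution $\mu$, the others are injected by an adversary, and
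the learner is not told which are which. The learner may abstain. It pays for every wrong prediction, and
it pays for an abstention only if the round was clean.

Much is now known about the statistical side of this model \cite{GHMS23,EG26,YB26,Mon26,BEGNY26}. In
particular, Blanchard, Edelman, Goel, Narayanan and Yu \cite{BEGNY26} showed that the minimax total error
for VC dimension $d$ is $\Theta(\sqrt{dT})$ when $\mu$ is unknown and the adversary is oblivious. The
general algorithms, however, sum over shattered sets or maintain exponentially many experts. Blanchard
et al.\ ask whether efficient learners exist, possibly with the help of an ERM oracle. The offline version
of the model gives reason for doubt: there, even conjunctions are as hard as PAC learning DNF formulas
\cite{KK21}. We therefore ask:
\begin{center}
\emph{Which classes can be learned in polynomial time under adversarial injections?}
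\end{center}

\subsection{Main Contributions}

Let $\MisErr$ count mistakes and $\AbsErr$ count clean abstentions. Their sum is the \emph{total error}.

\begin{itemize}[leftmargin=1.8em]
\item \textbf{Equivalence with PAC learning.} Suppose that a class over $\{0,1\}^n$ is PAC learnable to
constant accuracy from $m$ examples. Using that learner as a black box, we obtain a polynomial-time learner with
\[
 \E[\MisErr+\AbsErr]=O\bigl(m^2\sqrt{nT}\log^2T\bigr)
\]
against every adaptive adversary. It does not know $\mu$, and it needs no label after an abstention.
Hence a class is efficiently learnable under injections if and only if it is efficiently PAC learnable
(Theorem~\ref{thm:main} and Corollary~\ref{cor:equiv}).

\item \textbf{The cost of the reduction.} Against oblivious adversaries the same algorithm works on any
domain, and its total error is $\widetilde O(m\sqrt T+m^8)$ (Theorem~\ref{thm:oblivious}). A test for whether a
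sample is realizable can replace the PAC learner, with $m=8d$. Conversely, a learner that makes $Q$
such tests has total error $\Omega\bigl(d\sqrt{T/\log(QT)}\bigr)$ for $\log(QT)\lesssim d\le\sqrt T$, even if
each successful test returns a consistent hypothesis (Theorem~\ref{thm:lower}). So for large $T$ the
reduction is optimal up to logarithms, and it is a factor of about $\sqrt d$ from the minimax rate.

\item \textbf{Minimax rates from an ERM oracle.} An oracle that minimizes error on non-realizable samples
closes this gap. Under full feedback and oblivious injections, two ERM calls per round give, for each fixed
$\alpha\in[0,1)$,
\[
 \E[\MisErr]=O(d^{1-\alpha}T^{\alpha})\qquad\text{and}\qquad \E[\AbsErr]=O(d^{\alpha}T^{1-\alpha}),
\]
which matches the lower bound of \cite{BEGNY26} up to constants (Corollary~\ref{cor:erm}). If the learner
can also sample from $\mu$, polynomially many ERM calls give total error $O(d\log^2T)$ against adaptive
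adversaries (Theorem~\ref{thm:known}).
\end{itemize}

\subsection{Technical Overview: A Refutation Potential}

\paragraph{Rejection probability as a potential.}
A PAC learner yields a \emph{refuter}: a test that accepts realizable samples and rejects $m$ or more
randomly labeled points. We use no other property of the class. Take a set $W$ of $N$ past rounds and a list
$S$ of past mistakes, and call the pair a \emph{cell}. Its potential is the probability that the refuter rejects
$S$ together with a small randomly labeled subsample of $W$. The \emph{influence} of an example $(x,b)$ is the
rise in potential if $(x,b)$ is added to $S$. The cell predicts $1-b$ on $x$ when this influence is
$\Omega(1/m)$, so each of its mistakes raises the potential by $\Omega(1/m)$.

\paragraph{Cells that never empty.}
A cell may be able to predict on only a small part of its own members, and that part changes after each
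mistake. If we simply kept opening cells on the remaining points, nothing would bound their number. Our
remedy is to let a cell \emph{release} its members of low influence. The potential lost by releasing a member
is proportional to that member's influence, so all releases together cost less than $1/4$. The potential
therefore stays above $1/2$. But $S$ alone is realizable, so a nearly empty cell would have small potential.
Thus every cell keeps $\Omega(N/m)$ members forever, and it can predict on all of them. Cells are disjoint,
so there are $O(mT/N)$ cells and $O(m^2T/N)$ mistakes.

\paragraph{From the history to the clean distribution.}
Released members are regrouped into new cells. At all times, the learner can therefore predict on all but
$\widetilde O(N)$ past instances, whether clean or injected. Its abstention region lies essentially inside a
set with a short description that contains few past clean instances. Such a set has small $\mu$-mass.

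\paragraph{Label noise in place of shattering.}
With an ERM oracle a simpler rule suffices. We flip a few past labels at random and abstain when the
empirical minimizers disagree. Both errors are controlled by the extent to which $\F$ can fit this noise.

\subsection{Related Work}

\paragraph{Adversarial injections.}
The closest work is \cite{BEGNY26}, which obtains the optimal statistical tradeoff from a weighted count of
shattered sets. The rule of predicting only when a mistake would move a potential comes from
\cite{GHMS23} and is developed in \cite{EG26,BEGNY26}. Our ERM learner for unknown $\mu$ uses their leave-one-out
exchangeability argument and the periodic restarts of \cite{BEGNY26}. For adaptive adversaries and unknown
$\mu$, earlier guarantees rest on reduction dimension \cite{YB26,BEGNY26}, inference or certificate dimension
\cite{EG26}, or bracketing numbers \cite{Mon26}. Like Montasser \cite{Mon26}, we cover the whole contaminated
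history and then generalize from its clean part. Class-specific algorithms are known, for example for
rectangles \cite{GHMS23} and planar halfspaces \cite{EG26}. We know of no earlier efficient reduction for general
classes.

\paragraph{Offline abstention.}
In PQ learning \cite{GKKM20}, the learner has a clean training set and an arbitrary unlabeled test set.
Kalai and Kanade \cite{KK21} proved it equivalent to learning with one-sided noise, and Klivans, Patel,
Stavropoulos and Vasilyan \cite{KPSV26} extended the equivalence to testable learning with distribution shift.
These problems are believed to be harder than PAC learning. The sequential problem turns out not to be,
although it offers no clean training set, because the learner sees its own mistakes.

\paragraph{Refutation and oracle-efficient learning.}
That learning implies refutation of random labels is due to Daniely, Linial and Shalev-Shwartz
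\cite{DLS14}. Vadhan \cite{Vad17} proved the converse by a hybrid argument; see also \cite{KL18}. Our
influences are the differences that appear in that argument. The new ingredient is the release rule, which
keeps them useful against an adversary. Feeding invented labels to a batch oracle goes back to Kakade and
Kalai \cite{KK05}, and Theorem~\ref{thm:known} uses random playouts as in \cite{CS11}. Without abstention,
oracle access can force exponentially many mistakes in the Littlestone dimension \cite{AHR25}. Our lower bound
hides random layers behind a feasibility oracle, in the spirit of Karp, Upfal and Wigderson \cite{KUW88}.

\section{Setup}

Let $\F\subseteq\{0,1\}^\X$ be nonempty and let $T\ge2$ be the horizon. We write $d\ge1$ for a known upper
bound on the VC dimension of $\F$.

\paragraph{Learning protocol.}
The adversary first fixes a distribution $\mu$ on $\X$ and a target $f^\star\in\F$. In round $t\in[T]$ it
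picks $c_t\in\{0,1\}$. If $c_t=0$, then $x_t$ is drawn from $\mu$ independently of the past. Otherwise the
adversary picks $x_t$. The learner sees $x_t$ but not $c_t$, and outputs $\widehat y_t\in\{0,1,\bot\}$. With
$y_t=f^\star(x_t)$,
\[
 \MisErr:=|\{t:\widehat y_t=1-y_t\}|,\qquad \AbsErr:=|\{t:c_t=0,\ \widehat y_t=\bot\}|.
\]

\paragraph{Feedback and adversaries.}
\emph{Full} feedback reveals every $y_t$, and \emph{censored} feedback reveals it only when
$\widehat y_t\ne\bot$. An \emph{oblivious} adversary chooses all $c_t$ and all injected instances in advance.
An \emph{adaptive} adversary may use the entire past. The learner has no access to $\mu$, except in
Section~\ref{sec:known}.

\paragraph{Access to the class.}
A \emph{sample} is a finite list of labeled instances, with repetitions allowed. Let $\err(f,S)$ be the number
of entries of $S$ that $f$ mislabels, and let $\opt(S):=\min_{f\in\F}\err(f,S)$. We call $S$ \emph{realizable}
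if $\opt(S)=0$. An \emph{ERM oracle} returns $\opt(S)$. A \emph{consistency oracle} reports whether $S$ is
realizable. A \emph{base learner of size $m_0$} takes $m_0$ i.i.d.\ examples from any distribution, labeled by
any $f\in\F$, and with probability at least $7/8$ returns a hypothesis of error at most $1/4$. The hypothesis
need not lie in $\F$, and it may be arbitrary on other inputs.

\begin{definition}[Refuter]
A \emph{refuter of size $m\ge4$} is a procedure $\Rej(S;\omega)\in\{0,1\}$ with random seed $\omega$, whose
rejection probability $\rho(S):=\Pp_\omega(\Rej(S;\omega)=1)$ does not depend on the order of $S$ and satisfies:
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item $\rho(S)\le1/8$ if $S$ is realizable;
\item $\E[\rho(S)]\ge7/8$ if $S$ consists of any $k\ge m$ instances with independent uniform labels.
\end{enumerate}
\end{definition}

\begin{lemma}[Learning implies refutation \cite{DLS14,Vad17}]\label{lem:refuter}
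A base learner of size $m_0$ gives a refuter of size $\max\{4m_0,64\}$, which runs the learner once and
evaluates its hypothesis on $S$. A consistency oracle gives a refuter of size $8d$.
\end{lemma}

Appendix~\ref{app:main} contains a proof for completeness.

\paragraph{Notations.}
Logarithms are natural, and $S\Vert S'$ denotes concatenation. We assume that all events below are measurable.
By Sauer's lemma \cite{Sau72}, $\F$ labels a list of $k$ instances in at most $(k+1)^d$ ways, and in at most
$(ek/d)^d$ ways if $k\ge d$. A binomial variable $B$ has $\E[e^{-B}]\le e^{-\E[B]/2}$, so
\begin{equation}\label{eq:binomial}
 \Pp\bigl(B<\E[B]/2-\gamma\bigr)\le e^{-\gamma}\qquad\text{for all }\gamma>0.
\end{equation}

\section{From a PAC Learner to an Abstaining Learner}\label{sec:main}

\subsection{A Refutation Potential and Algorithm}

Fix a refuter of size $m$ and an integer $N$ with
\begin{equation}\label{eq:N}
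 2^{28}m^4\log T\le N\le T.
\end{equation}
The parameter $N$ trades mistakes against abstentions. Set
\[
 \beta:=\frac{4m}N,\qquad \delta:=\frac1{128m},\qquad \eta:=\frac1{2^{11}m^2},\qquad
 \theta:=2\eta N,\qquad r:=\lceil20\delta^{-2}\log T\rceil,
\]
and note that $2\beta\theta=\delta$.

A \emph{cell} is a pair $(S,W)$. Here $W$ is a set of past rounds, called its \emph{members}, and $S$ lists
the examples on which the cell has erred. A \emph{probe} of $W$ is a random sample that contains $x_u$
independently with probability $\beta$ for each $u\in W$. Its entries are listed by round and receive
independent uniform labels.

\begin{definition}[Refutation potential]
With $Z$ a probe of $W$, define the \emph{potential} and the \emph{influence}
\[
 \Psi(S,W):=\E[\rho(S\Vert Z)],\qquad I_{S,W}(x,b):=\Psi(S\Vert(x,b),W)-\Psi(S,W).
\]
\end{definition}

Influences may be negative, since we do not assume that the refuter is monotone. A \emph{panel} consists of
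$r$ independent probes $Z_1,\dots,Z_r$ and seeds $\omega_1,\dots,\omega_r$. It gives the unbiased estimate
\[
 \widehat I(x,b):=\frac1r\sum_{j=1}^r
 \Bigl(\Rej(S\Vert Z_j\Vert(x,b);\omega_j)-\Rej(S\Vert Z_j;\omega_j)\Bigr).
\]

A past round that belongs to no cell waits in one of the \emph{pools} $0,1,2,\dots$. When a cell
\emph{releases} a member that has so far joined $j$ cells, that member moves to pool $\lfloor j/(22m)\rfloor$.
Using several pools prevents a round from being regrouped too often, which will matter in
Section~\ref{sec:oblivious}. Algorithm~\ref{alg:cells} gives the complete learner.

\begin{algorithm}
\caption{Abstaining learner from a refuter}\label{alg:cells}
Start with no cells and empty pools. \textbf{For} $t=1,\dots,T$:
\begin{enumerate}[label=\arabic*:,itemsep=0.1em]
\item Observe $x_t$ and draw a fresh panel for each cell. If $\widehat I(x_t,b)\ge2\delta$ for some cell and
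some $b$, select the first such pair and predict $1-b$. Otherwise abstain.
\item After a mistake, append $(x_t,y_t)$ to the list $S$ of the selected cell and \textsc{Prune} that cell.
\item Put $t$ in pool $0$.
\item While some pool holds at least $N$ rounds, move its $N$ earliest rounds to a new cell with empty $S$,
and \textsc{Prune} that cell.
\end{enumerate}
\textsc{Prune}$(S,W)$ repeats the following \emph{pass}:
\begin{enumerate}[label=\alph*:,itemsep=0.1em]
\item Draw a fresh panel and let $D:=\{u\in W:\max_b\widehat I(x_u,b)<5\delta\}$.
\item If $|D|\le\theta$, release all of $D$ and return. We call this pass \emph{final}.
\item Otherwise release each element of $D$ independently with probability $\eta$.
\end{enumerate}
\emph{Safeguard.} As soon as some cell has $|S|>64m$, has $|W|<N/(11m)$, or has completed
$P:=2^{23}m^4$ passes, the learner \emph{stops} and abstains on all later rounds.
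\end{algorithm}

\begin{theorem}[Unknown distribution, adaptive corruption]\label{thm:main}
Assume \eqref{eq:N}. Algorithm~\ref{alg:cells} needs only censored feedback. It takes $\poly(T)$ steps, counting
each refuter call as one step, and it calls the refuter on samples of length $O(T)$. On every realized interaction,
\[
 \MisErr\le M:=\frac{715\,m^2T}{N}.
\]
If $\X\subseteq\{0,1\}^n$, then against every adaptive adversary, for a universal constant $C$,
\[
 \E[\AbsErr]\le C\Bigl(N+\frac{m^4nT}{N}\Bigr)\log^2T.
\]
\end{theorem}

Taking $N=\lceil m^2\sqrt{nT}\rceil$ gives total error $O(m^2\sqrt{nT}\log^2T)$. If this $N$ violates
\eqref{eq:N}, then $T=O(m^2\sqrt{nT}\log T)$ and always abstaining achieves the same bound.

\begin{corollary}[Equivalence with PAC learning]\label{cor:equiv}
For a family of classes $\F_n$ over $\{0,1\}^n$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
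\item The family is PAC learnable in polynomial time, with hypotheses that can be evaluated in polynomial time.
\item Some $\poly(n,T)$-time learner has expected total error at most $\poly(n)\sqrt T\log^2T$ against every
adaptive adversary, under censored feedback.
\item For some $c>0$, some $\poly(n,T)$-time learner has expected total error at most $\poly(n)T^{1-c}$ against
every oblivious adversary, under full feedback.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (a). Cut off the PAC learner and its hypotheses at their time bounds, with default output $0$. This
gives a base learner of size $\poly(n)$ that is efficient on all inputs. Lemma~\ref{lem:refuter} and
Theorem~\ref{thm:main} then give (b). Clearly (b) implies (c).

Assume (c), and let $\varepsilon$ and $\zeta$ be the desired error and failure probability. Run the learner on
i.i.d.\ examples with no injections. Freeze its state and its next random bits at a uniformly chosen round, and
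replace $\bot$ by $0$. The resulting hypothesis has expected error at most $\poly(n)T^{-c}$, which is at most
$\varepsilon\zeta$ for some $T=\poly(n,1/\varepsilon,1/\zeta)$. Markov's inequality gives (a).
\end{proof}

The proof of Theorem~\ref{thm:main} has three parts. The safeguard enforces the mistake bound. The potential
shows that the safeguard is almost never triggered. A counting argument then bounds clean abstentions.

\subsection{Disjoint Cells Make Few Mistakes}

\begin{proposition}[Bounds for every realized interaction]\label{prop:count}
The learner opens at most $G:=11mT/N$ cells and makes at most $M$ mistakes. It uses at most
$L:=\lfloor\log_2T\rfloor+1$ pools, and each round joins at most $22mL$ cells.
\end{proposition}

\begin{proof}
Consider the moment when the last cell is opened. The learner has not stopped, so the cells have at least
$N/(11m)$ members each. They are disjoint, so there are at most $G$ of them. Each cell makes at most
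$64m+1\le65m$ mistakes, and $65mG=M$.

Let $a_\ell$ be the number of distinct rounds that ever enter pool $\ell$. By the same reasoning, at most
$11ma_\ell/N$ cells are opened from that pool. Hence a round moves from pool $\ell$ into a cell at most
$11ma_\ell$ times in total. A round that reaches pool $\ell+1$ has made $22m$ such moves, so
$a_{\ell+1}\le a_\ell/2$. Since $a_0\le T$, we get $a_L=0$. Both remaining claims follow.
\end{proof}

By \eqref{eq:N} we have $G,P\le T$ and $r=O(T)$. There are thus at most $T^2$ passes in total, which gives the
claim on running time.

\subsection{A Cell Never Empties}

The next lemma shows that the quantity used for prediction also measures the cost of releasing a member.

\begin{lemma}[Cost of a release]\label{lem:release}
Deleting one element of $W$ changes each influence by at most $2\beta$. Moreover, let $D\subseteq W$ satisfy
$|D|\le\theta$ and $\max_bI_{S,W}(x_u,b)\le6\delta$ for all $u\in D$. Then
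\[
 \Psi(S,W\setminus D)\ge\Psi(S,W)-7\delta\beta|D|.
\]
\end{lemma}

\begin{proof}
Let $u\notin W'$. Conditioning on whether a probe contains round $u$, and with which label, gives
\begin{equation}\label{eq:onepoint}
 \Psi(S,W'\cup\{u\})-\Psi(S,W')=\frac\beta2\bigl(I_{S,W'}(x_u,0)+I_{S,W'}(x_u,1)\bigr).
\end{equation}
This holds for every sample $S$. So one deletion changes any potential by at most $\beta$, and any influence
by at most $2\beta$.

Now delete the elements of $D$ one at a time. Each intermediate set $W'$ is obtained from $W$ by at most $\theta$
deletions. Hence $I_{S,W'}(x_u,b)\le6\delta+2\beta\theta=7\delta$ for all $u\in D$, and by
\eqref{eq:onepoint} each deletion lowers the potential by at most $7\delta\beta$.
\end{proof}

Call a panel \emph{accurate at $x$} if $|\widehat I(x,b)-I_{S,W}(x,b)|\le\delta$ for both labels, where $(S,W)$
is the state in which the panel was drawn. Let $\G$ be the event that:
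\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item every panel is accurate at every instance where the learner evaluates it;
\item every pruning panel is accurate at every later clean instance;
\item every non-final pass releases between $\eta^2N$ and $\theta$ members.
\end{enumerate}

\begin{lemma}[Concentration]\label{lem:good}
Against every adaptive adversary, $\Pp(\G)\ge1-1/T$.
\end{lemma}

The proof is a union bound and appears in Appendix~\ref{app:main}.

\begin{proposition}[Cell invariant]\label{prop:invariant}
On $\G$, every cell satisfies $\Psi(S,W)\ge\frac12+\delta|S|$ at all times, and the learner never stops.
\end{proposition}

\begin{proof}
A probe of a new cell has a size with mean $4m$ and variance at most $4m$. By Chebyshev's inequality, the size is
below $m$ with probability at most $4/(9m)\le1/8$. So (R2) shows that the initial potential is at least
$(7/8)^2>3/4$.

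Each pass releases at most $\theta$ members, and by (G1) their influences are at most $6\delta$. A cell
releases at most $N$ members in its lifetime. By Lemma~\ref{lem:release}, the net loss from all its releases is
at most $7\delta\beta N=7/32<1/4$. When the cell errs, it appends an example $(x_t,b)$ with
$\widehat I(x_t,b)\ge2\delta$, which raises the potential by at least $\delta$. This proves the invariant.

Since $\Psi\le1$, the invariant gives $|S|\le64m$. The list $S$ is labeled by $f^\star$, and a probe is
nonempty with probability at most $\beta|W|$. So (R1) gives
\[
 \tfrac12\le\Psi(S,W)\le\tfrac18+\beta|W|,\qquad\text{whence}\qquad |W|\ge\frac{3N}{32m}\ge\frac N{11m}.
\]
Finally, a cell performs at most $64m+1$ final passes, and by (G3) at most $\eta^{-2}=2^{22}m^4$ other passes.
The sum is less than $P$. Thus no condition of the safeguard is ever met.
\end{proof}

\subsection{Clean Abstentions from Short Descriptions}

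A cell \emph{covers} $x$ if the panel of its latest final pass has $\max_b\widehat I(x,b)\ge5\delta$. Let
$U_t\subseteq\X$ be the set of instances that no cell covers at the start of round $t$. If the learner has
stopped, put $U_t:=\varnothing$.

\begin{lemma}[The uncovered set]\label{lem:uncovered}
At most $LN$ rounds $u<t$ have $x_u\in U_t$. Moreover, on any domain and against any adaptive adversary,
\[
 \E[\AbsErr]\le1+\E\Bigl[\sum_{t:c_t=0}\mu(U_t)\Bigr].
\]
\end{lemma}

\begin{proof}
A final pass releases every member that its panel does not cover. So if $u<t$ and $x_u\in U_t$, then $u$ is in a
pool. Each of the $L$ pools holds fewer than $N$ rounds.

Suppose that $\G$ holds, round $t$ is clean, and some cell covers $x_t$. By (G2), some $(x_t,b)$ had influence at
least $4\delta$ at that cell's latest final pass. Since then, $S$ has not changed and at most $\theta$ members have
left. By Lemma~\ref{lem:release}, the current influence is at least $3\delta$. By (G1), the fresh estimate is at
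least $2\delta$, and the learner predicts. Thus on $\G$ a clean abstention requires $x_t\in U_t$. Both $U_t$ and
$c_t$ are determined before $x_t$ is drawn, and the failure of $\G$ contributes at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the abstention bound remains. Draw in advance an i.i.d.\ sequence $X_1,\dots,X_T\sim\mu$, and use $X_i$ on
the $i$th clean round. Independently, draw the $r$ seeds for each of the at most $T^2$ passes, and condition on
these seeds.

The total length of the probes in a panel is binomial with mean at most $4mr$. It exceeds $8mr$ with probability
at most $e^{-4mr/3}\le T^{-10}$. So with probability at least $1-1/T$, no pruning panel is this long. In that
case, the set covered by a cell is specified by a pass number, a list $S$ of at most $64m$ examples, and $r$ probes
with at most $8mr$ examples in total. This takes $O(mrn)$ bits. Hence every $U_t$ belongs to a fixed family
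$\mathcal U$, depending only on the seeds, with
\[
 \log|\mathcal U|=O(Gmrn)=O\Bigl(\frac{m^4nT\log T}{N}\Bigr).
\]

Let $\gamma:=\log|\mathcal U|+2\log T$. By \eqref{eq:binomial}, with probability at least $1-1/T$,
\[
 |\{j\le i:X_j\in U\}|\ge i\mu(U)/2-\gamma\qquad\text{for all }i\in[T]\text{ and }U\in\mathcal U.
\]
Suppose that both events hold and that $i\ge1$ clean rounds precede round $t$. The first claim of
Lemma~\ref{lem:uncovered} gives $\mu(U_t)\le2(LN+\gamma)/i$. Summing over $i$ and applying the second claim, we get
$\E[\AbsErr]\le4+2(LN+\gamma)(1+\log T)$, which is the stated bound.
\end{proof}

\section{The Cost of the Reduction under Oblivious Corruptions}\label{sec:oblivious}

\subsection{A Sharper Analysis on Arbitrary Domains}

The preceding proof pays for every instance in every current panel. Against an oblivious adversary, it is enough
to pay $O(\log T)$ bits for each call to \textsc{Prune}.

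\begin{theorem}[Unknown distribution, oblivious corruption]\label{thm:oblivious}
There is a universal constant $C$ such that the following holds on any domain. If $Cm^8\log^2T\le N\le T$, then
against every oblivious adversary Algorithm~\ref{alg:cells} satisfies
\[
 \MisErr\le\frac{715\,m^2T}N\qquad\text{and}\qquad
 \E[\AbsErr]\le C\Bigl(N+\frac{m^2T}N\Bigr)\log^2T.
\]
In particular, total error $O(m\sqrt T\log^2T+m^8\log^4T)$ is achievable under censored feedback.
\end{theorem}

The reason is that each round joins few cells, so most rounds never appear in a pruning probe. Which rounds
can appear is decided in advance by the learner's coins. The others affect the panels only through mistakes and
through the decisions to open a cell or to end a pruning. Once those events are recorded, the unused clean
instances act as a holdout set. Appendix~\ref{app:oblivious} gives the proof.

\subsection{Oblivious Lower Bound}

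With a consistency oracle and $T\ge d^{14}$, Theorem~\ref{thm:oblivious} gives $\widetilde O(d\sqrt T)$, whereas
the minimax rate is $\sqrt{dT}$. We now show that this loss is necessary. The learner knows $\X$, $d$ and $T$, and it
accesses $\F$ only through the oracle. We strengthen the oracle so that it also returns a consistent hypothesis
whenever one exists.

\begin{theorem}[Lower bound for consistency oracles]\label{thm:lower}
There is a universal constant $c>0$ such that the following holds. Let $Q\ge1$,
$40\log(2QT)\le d\le\sqrt T$, and $1\le A\le T/128$. There is a finite domain on which every full-feedback
learner making at most $Q$ consistency queries has
\[
 \E[\AbsErr]>A\qquad\text{or}\qquad
 \E[\MisErr]\ge c\min\Bigl\{\frac{d^2T}{A\log(2QT)},\,T\Bigr\}
\]
for some class of VC dimension at most $d$, some valid oracle, and some oblivious adversary.
\end{theorem}

Taking $A=\frac1{128}d\sqrt{T/\log(2QT)}$ shows that the total error is $\Omega(d\sqrt{T/\log(2QT)})$. An oracle
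that returns consistent hypotheses is a base learner of size $O(d)$ \cite{BEHW89}. So no polynomial-time black-box
reduction to PAC learning can improve the leading term $m\sqrt T$ by more than logarithmic factors.

\paragraph{Construction.}
We use a hidden chain of regions $R_1\supset R_2\supset\cdots$. Each is obtained from the previous one by removing a
random fraction of order $\log(QT)/d$. In stage $\sigma$, the adversary plants about $d/2$ random positive points
of $R_\sigma$ among negative background points. A hypothesis of level $\sigma$ contains all points planted in earlier
stages and up to about $d$ further points of $R_\sigma$. The oracle answers with the lowest possible level. To
reach the next level, a query must guess about $d/2$ points of $R_{\sigma+1}$, which is unlikely. So the planted
points cannot be recognized.

It takes about $d/\log(QT)$ stages for the regions to lose half of their mass. Until then, the learner must either
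make about $d$ mistakes per stage or abstain on much of the background. We group these stages into a row and declare
one row to be clean, as in \cite{EG26,BEGNY26}. The full proof is in Appendix~\ref{app:lower}.

\section{Minimax Rates with an ERM Oracle}\label{sec:erm}

In this section feedback is full. Given a sample $S$, the \emph{unanimity rule} predicts $b$ on $x$ if every
minimizer of $\err(\cdot,S)$ assigns $b$ to $x$, and it abstains if the minimizers disagree. It needs two oracle
calls, since
\begin{equation}\label{eq:opt}
 \opt(S\Vert(x,b))=
 \begin{cases}\opt(S)&\text{if some minimizer assigns $b$ to $x$,}\\ \opt(S)+1&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Unknown Clean Distribution}

\begin{algorithm}[H]
\caption{Unanimity rule with label noise}\label{alg:erm}
Split the rounds into consecutive epochs of length $w$. In each epoch:
\begin{enumerate}[label=\arabic*:,itemsep=0.1em]
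\item Let $S$ list the examples of all earlier epochs. Flip each true label independently with probability $p$.
\item In each round $t$ of the epoch, apply the unanimity rule for $S$ to $x_t$. Then append $(x_t,y_t)$ to $S$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Two ERM calls per round]\label{thm:erm}
Let $T\ge d$, $w\in[T]$ and $p\in(0,1/16]$, and put $\kappa:=2+2d\log(eT/d)/\log\frac1{4p}$. Against every oblivious
adversary, Algorithm~\ref{alg:erm} satisfies
\[
 \E[\MisErr]\le\frac{\kappa T}w\qquad\text{and}\qquad
 \E[\AbsErr]\le2w+\frac\kappa p\log\frac Tw.
\]
\end{theorem}

In expectation, no minimizer differs from $f^\star$ on more than $\kappa$ entries of $S$. Each mistake uses up one
unit of the minimizers' advantage over $f^\star$. An entry on which the rule would abstain is fitted by every
minimizer whenever its label is flipped, so there are only about $\kappa/p$ such entries. Appendix~\ref{app:erm}
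makes these steps precise.

\begin{corollary}[Optimal tradeoff]\label{cor:erm}
For each fixed $\alpha\in[0,1)$ and all $T\ge d$, Algorithm~\ref{alg:erm} achieves
$\E[\MisErr]=O(d^{1-\alpha}T^\alpha)$ and $\E[\AbsErr]=O(d^\alpha T^{1-\alpha})$. For $\alpha=1/2$, the total error
is $O(\sqrt{dT})$.
\end{corollary}

\begin{proof}
Let $\tau:=T/d$, $w:=\lceil d\tau^{1-\alpha}\rceil$ and $p:=\tau^{-(1-\alpha)/2}/16$. Then
$\log\frac1{4p}\ge\frac{1-\alpha}2\log(e\tau)$, so $\kappa\le2+4d/(1-\alpha)$. Also
$\log(T/w)\le\log\tau\le\frac2{1-\alpha}\tau^{(1-\alpha)/2}$. Substitute these bounds into Theorem~\ref{thm:erm}.
\end{proof}

For every integer $1\le A\le T/32$, Blanchard et al.\ \cite{BEGNY26} give a class of VC dimension $d$ on which every
learner has $\E[\AbsErr]>A$ or $\E[\MisErr]\ge\min\{dT/A,T\}/1024$ against some oblivious adversary. So the
corollary is optimal even among inefficient learners. Our mistake bound here holds in expectation, whereas that
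of \cite{BEGNY26} holds on every interaction.

\subsection{Known Clean Distribution}\label{sec:known}

\begin{theorem}[Sample access to $\mu$]\label{thm:known}
There is a learner that uses $\poly(T)$ ERM calls and $\poly(T)$ unlabeled draws from $\mu$, and has expected total
error $O(d\log^2T)$ against every adaptive adversary.
\end{theorem}

This learner applies the unanimity rule inside the version space, to randomly labeled draws from $\mu$; see
Appendix~\ref{app:known}. Its bound is within a factor $\log T$ of that of \cite{BEGNY26}. A consistency oracle
cannot achieve it when $d$ is much larger than $\log^3T$. For $A=T/128$, the construction of
Theorem~\ref{thm:lower} has a single row, $\mu$ is uniform on the domain, and avoiding $A$ abstentions still costs
$\Omega(d^2/\log(2QT))$ mistakes.

\section{Conclusion}

Once the learner may abstain, clean-label injections do not change which classes are learnable in polynomial time.
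They do make the best rate depend on how the class is accessed: against oblivious adversaries it is
$\Theta(\sqrt{dT})$ with an ERM oracle and, for large $T$, $\widetilde\Theta(d\sqrt T)$ with a consistency oracle. We
leave two questions open.

\paragraph{Polylogarithmic error from a PAC learner.}
When $\mu$ can be sampled, Theorem~\ref{thm:known} gives error polylogarithmic in $T$, but it uses an ERM oracle.
Does a base learner of size $m$ suffice for total error $\poly(m,\log T)$?

\paragraph{Sharper bounds for the reduction.}
We have not shown that the factor $m^2\sqrt n$ for adaptive adversaries is optimal. We also expect that the
additive term $m^8$ in Theorem~\ref{thm:oblivious} can be reduced.

\appendix

\section{Deferred Proofs for the Reduction}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:refuter}]
Accept the empty sample. Given a sample $S$ of length $k\ge1$, run the base learner on $m_0$ independent uniform
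entries of $S$. Reject if its hypothesis mislabels more than $k/4$ entries. Property (R1) is the learner's guarantee
for the uniform distribution on $S$.

For (R2), let $k\ge\max\{4m_0,64\}$. Condition on the selected positions, their labels, and the learner's coins. This
fixes the hypothesis. The remaining $k'\ge3k/4\ge48$ labels are still independent and uniform, and acceptance requires
at most $k/4\le k'/3$ errors on them. By Hoeffding's inequality, this has probability at most $e^{-k'/18}<1/8$.

With a consistency oracle, reject exactly the non-realizable samples. Uniform labels on $k\ge8d$ instances are
realizable with probability at most $(ek/d)^d2^{-k}\le(8e/2^8)^d<1/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
By Proposition~\ref{prop:count} and the safeguard, there are at most $T$ cells and $T^2$ passes. So (G1) and (G2)
concern at most $3T^3$ pairs of a panel and an instance.

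Condition on the past at the time a panel is drawn. For fixed $(x,b)$, the estimate averages $r$ independent
variables in $[-1,1]$. By Hoeffding's inequality, the panel is inaccurate at a fixed $x$ with probability at most
$4e^{-r\delta^2/2}\le4T^{-10}$. In (G1), the instance is fixed before the panel is drawn, so this bound applies. For
(G2), integrating over $x\sim\mu$ shows that the set where the panel is inaccurate has expected $\mu$-mass at most
$4T^{-10}$. This also bounds the probability that a given later round is clean and its instance falls in that set.

In a non-final pass, the number of released members is binomial with mean between $\eta\theta=2\eta^2N$ and
$\eta N=\theta/2$. By the Chernoff bounds and \eqref{eq:N}, it leaves $[\eta^2N,\theta]$ with probability at most
$e^{-\eta^2N/4}+e^{-\eta N/3}\le2T^{-10}$. Altogether, $\G$ fails with probability at most
$12T^{-7}+2T^{-8}\le1/T$.
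\end{proof}

\section{Proofs for Oblivious Corruptions}

\subsection{Upper Bound by Replaying the Active Rounds}\label{app:oblivious}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
For large $C$ the hypothesis implies \eqref{eq:N}, and Proposition~\ref{prop:count} gives the mistake bound.
Condition on the adversary's choices, so that the schedule and the injected instances are fixed.

\paragraph{Step 1: active rounds.}
We draw the randomness of \textsc{Prune} in advance and call it the \emph{tape}. For each pass number in $[T^2]$, the
tape holds $r$ seeds and one release coin for each round. For each round $u$, it also holds an i.i.d.\ sequence of
symbols, equal to $\mathsf{skip}$, $0$, $1$ with probabilities $1-\beta$, $\beta/2$, $\beta/2$. Each pruning probe
of a cell containing $u$ reads the next symbol of $u$, which tells it to omit $x_u$ or to include it with that label.
Every entry of the tape is used at most once, so this does not change the law of the algorithm.

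By Proposition~\ref{prop:count}, at most $K:=22mLPr=O(m^7\log^2T)$ symbols of any round are read. Call $u$
\emph{active} if one of its first $K$ symbols is not $\mathsf{skip}$. Rounds are active independently, each with
probability at most $\beta K$, which is at most $1/2$ for large $C$. An inactive round never appears in a pruning probe.

Let $i_t$ be the number of clean rounds before $t$. By \eqref{eq:binomial}, with probability at least $1-1/T$,
\begin{equation}\label{eq:inactive}
 \text{for every $t$, at least $i_t/4-2\log T$ clean rounds before $t$ are inactive.}
\end{equation}
We now condition on the tape. The clean instances remain i.i.d.

\paragraph{Step 2: records.}
The \emph{record} at the start of round $t$ has one entry for each earlier call to \textsc{Prune}, in order. The entry
gives the round of the call and its number of passes. If the call followed a mistake, the entry names the cell. If it
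followed the opening of a cell, the entry names the pool and the latest round that was moved from it. There are at most
$G+M\le2M$ entries, each with at most $2T^4$ possible values. So the number of possible records is $e^{O(M\log T)}$.

For each possible record $\Lambda$ and each $t$, we define a set $U(\Lambda,t)$ by simulating rounds $1,\dots,t-1$.
The simulation places only active rounds in pools and cells, and it follows three rules.
\begin{itemize}
\item At a mistake entry for round $u$, it appends $(x_u,f^\star(x_u))$ to the list of the named cell.
\item At an opening entry, it moves to a new cell the active rounds of the named pool, up to the named round.
\item After each entry, it performs the recorded number of passes and treats the last as final. It builds each panel
from the active members and the tape. It releases an active member with $\max_b\widehat I(x_u,b)<5\delta$ if the pass is
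final or if the release coin says so.
\end{itemize}
Let $U(\Lambda,t)$ be the set that no simulated cell covers at the end, or $\varnothing$ if $\Lambda$ cannot be executed.

Suppose that the learner has not stopped before round $t$ and that $\Lambda$ is its true record. By induction over the
operations, the simulation has the same lists and pruning panels as the learner, and every active round is in the same
place. Indeed, a panel involves only active members. The destination of a released round, and its position on the tape,
depend only on that round's own history. Hence $U(\Lambda,t)=U_t$.

\paragraph{Step 3: a holdout set.}
Let $H(\Lambda,t)$ be the set of inactive clean rounds before $t$ that are not mistake rounds of $\Lambda$. Given our
conditioning, this is a fixed set, and the simulation never reads the instances of its rounds. These instances are
therefore i.i.d.\ from $\mu$ and independent of $U(\Lambda,t)$. Apply \eqref{eq:binomial} and a union bound. For some
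$\gamma=O(M\log T)$, with probability at least $1-1/T$, every pair $(\Lambda,t)$ satisfies
\[
 |\{u\in H(\Lambda,t):x_u\in U(\Lambda,t)\}|\ge\tfrac12|H(\Lambda,t)|\,\mu(U(\Lambda,t))-\gamma.
\]

For the true record, the left side is at most $LN$ by Lemma~\ref{lem:uncovered}. If \eqref{eq:inactive} holds and
$i_t\ge8(M+2\log T)$, then $|H(\Lambda,t)|\ge i_t/8$, and so $\mu(U_t)\le16(LN+\gamma)/i_t$. This bound is trivial if the
learner has stopped. Lemma~\ref{lem:uncovered} now gives
\[
 \E[\AbsErr]=O\bigl(M+(LN+\gamma)\log T\bigr)=O\bigl((N+M)\log^2T\bigr).
\]
For the last claim, take $N=\lceil\max\{m\sqrt T,Cm^8\log^2T\}\rceil$, and always abstain if this exceeds $T$.
\end{proof}

\subsection{The Nested-Region Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
 k:=\Bigl\lfloor\frac{d-1}2\Bigr\rfloor,\qquad
 s:=\Bigl\lfloor\frac k{2\log(2QT)}\Bigr\rfloor,\qquad
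 w:=2\Bigl\lceil\frac{32A}{sk}\Bigr\rceil+2,\qquad
 q:=\Bigl\lfloor\frac T{skw}\Bigr\rfloor.
\]
Then $k\ge16$, $s\ge1$, and $sk=\Omega(d^2/\log(2QT))$. The integer $w$ is even and at least $4$. Moreover,
$64A<skw\le64A+4sk\le T$, since $4sk\le d^2/2$. Hence $q\ge1$ and $T_0:=qskw$ lies in $[T/2,T]$.

Divide the first $T_0$ rounds into $q$ \emph{rows}, each row into $s$ \emph{stages}, and each stage into $k$
\emph{segments} of $w$ rounds. Number the stages $1,\dots,qs$. The last $T-T_0$ rounds inject a fixed point, and we
ignore them.

\paragraph{Step 1: the stream and the class.}
Let $\X=R_1$ have $2T^3(2s)^{qs}$ points. For $\sigma\le qs$, let $R_{\sigma+1}$ be a uniformly random subset of
$R_\sigma$ of size $(1-\frac1{2s})|R_\sigma|$. All these sizes are integers and are at least $2T^3$.

Given the regions, make the following choices independently. In each segment of stage $\sigma$, one uniformly chosen
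round is \emph{planted}, and its instance is uniform on $R_\sigma$. The other rounds are \emph{background} rounds. In
row $j$, their instances are drawn from the uniform distribution $\mu_j$ on the region of the first stage of that row.
Let $B_\sigma$ be the set of instances planted in stage $\sigma$, and write $B_{<\sigma}$ and $B_{\le\sigma}$ for the
corresponding unions.

Identify hypotheses with their positive sets. For $\sigma\in[qs+1]$, the hypotheses of \emph{level} $\sigma$ are the
sets $B_{<\sigma}\cup F$ with $F\subseteq R_\sigma$ and $|F|\le2k$. The class $\F$ consists of all levels, and the target
is $B_{\le qs}$.

Among any $2k+2$ points, choose one that enters the chain $(B_{<\sigma})_\sigma$ first, or any one if none enters it.
A hypothesis that omits this point contains at most $2k$ of the other $2k+1$. So the VC dimension is at most
$2k+1\le d$.

For each row $j$, the stream is produced by a randomized oblivious adversary: take $\mu=\mu_j$, and let the clean rounds
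be the background rounds of row $j$. The joint law of the class and the stream does not depend on $j$.

\paragraph{Step 2: the oracle reveals nothing early.}
On a query with positive set $Y$, the oracle finds the least level $\sigma$ that contains a consistent hypothesis. It
returns $B_{<\sigma}\cup Y$, which is then a consistent hypothesis of that level. If there is no such level, it reports
that the query is not realizable.

Define an \emph{ideal game} with the same instances and two changes. The label is $1$ exactly on planted rounds, and
during stage $\sigma$ the oracle examines only the levels up to $\sigma$. The labels of the two games differ only if a
background instance equals a planted one. This has probability at most $T^2/(2T^3)=1/(2T)$.

Suppose that a query in stage $\sigma$ is answered differently by the two oracles. Then it is consistent with some level
above $\sigma$ but not with level $\sigma$. The first fact implies that its negative set avoids $B_{<\sigma}\cup Y$. It
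also implies $Y\setminus B_{\le\sigma}\subseteq R_{\sigma+1}$, because all later planted points lie in $R_{\sigma+1}$.
In particular $Y\setminus B_{<\sigma}\subseteq R_\sigma$. So level $\sigma$ can fail only because
$|Y\setminus B_{<\sigma}|>2k$. Since $|B_\sigma|\le k$,
\begin{equation}\label{eq:badquery}
 |Y\setminus B_{\le\sigma}|>k\qquad\text{and}\qquad Y\setminus B_{\le\sigma}\subseteq R_{\sigma+1}.
\end{equation}
In the ideal game, $B_{\le\sigma}$ and all queries through stage $\sigma$ are determined by $R_1,\dots,R_\sigma$, the
ideal stream through that stage, and the learner's coins. Given these, $R_{\sigma+1}$ is still a uniform subset of $R_\sigma$ of
its size. So each of the $Q$ queries satisfies \eqref{eq:badquery} with probability at most
$(1-\frac1{2s})^k\le e^{-k/(2s)}\le1/(2QT)$.

The two games therefore coincide with probability at least $1-1/T$. Any expected count of rounds differs between them by
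at most $1$.

\paragraph{Step 3: errors in the ideal game.}
Call a round \emph{open} if it lies in the first half of its segment and no earlier round of that segment was planted.
The expected number of open rounds is at least $T_0/4$.

Fix an open round of stage $\sigma$ in row $j$. Condition on the regions, the past ideal stream, and the learner's coins.
The learner's output is now a function of $x_t$ alone. Let $D_0$, $D_1$, $D_\bot$ be the sets on which it outputs
$0$, $1$, $\bot$, and let $\nu$ be uniform on $R_\sigma$. The round is planted with probability between $1/w$ and $1/2$.
Also $\mu_j\ge\nu/2$, since $(1-\frac1{2s})^{s}\ge\frac12$. So a mistake has probability at least
$\nu(D_0)/w+\nu(D_1)/4$, and an abstention on a background round has probability at least $\nu(D_\bot)/4$.

Let $M'$ and $A'$ be the expected numbers of mistakes and of background abstentions in the ideal game. Summing over open
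rounds and using $w\ge4$ gives
\begin{equation}\label{eq:ideal}
 wM'+4A'\ge T_0/4.
\end{equation}

\paragraph{Step 4: the tradeoff.}
Suppose that $\E[\AbsErr]\le A$ for every class and adversary in the construction. By Step~1, each row then has at most
$A$ expected background abstentions in the real game. By Step~2, $A'\le q(A+1)\le2qA$. Thus $4A'\le T_0/8$, and
\eqref{eq:ideal} gives $M'\ge T_0/(8w)=qsk/8\ge2$. The expected number of mistakes in the real game is therefore at least
\[
 M'-1\ge\frac{T_0}{16w}\ge\frac{T}{32\,(64A/(sk)+4)}=\Omega\Bigl(\min\Bigl\{\frac{skT}A,\,T\Bigr\}\Bigr).
\]
Some fixed class, oracle and adversary attain this average.
\end{proof}

\section{Proofs for Learning with an ERM Oracle}

\subsection{Unknown Clean Distribution}\label{app:erm}

\begin{lemma}[Fitting the noise]\label{lem:noise}
Fix a list of at most $T$ instances labeled by $f^\star$. Obtain $S$ by flipping the labels in a fixed set of positions,
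independently with probability $p\le1/16$. Let $\Delta(S)$ be the largest number of positions at which a minimizer of
$\err(\cdot,S)$ differs from $f^\star$. Then $\E[\Delta(S)]\le\kappa$.
\end{lemma}

\begin{proof}
Suppose that $f$ differs from $f^\star$ at $j$ positions. It can be a minimizer only if at least half of them are flipped.
This has probability at most $2^jp^{j/2}=a^j$, where $a:=\sqrt{4p}\le1/2$. By Sauer's lemma,
$\Pp(\Delta\ge j)\le(eT/d)^da^j=a^{j-j_0}$, with $j_0:=\kappa-2$. Summing over $j\ge1$ gives $\E[\Delta]\le j_0+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Condition on the adversary's choices. The gap $\err(f^\star,S)-\opt(S)$ is nonnegative, and at the start of an epoch it is
at most $\Delta(S)$. Appending a correctly labeled example never increases it. By \eqref{eq:opt}, the gap falls by one
after each mistake. So by Lemma~\ref{lem:noise}, each epoch has at most $\kappa$ expected mistakes. The first epoch has
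none, and there are at most $T/w$ others.

Now fix the $i$th clean round $t$. Let $J$ consist of $t$ and the clean rounds of earlier epochs, so that
$|J|\ge i-w+1$. For the analysis, form $S'$ by appending $(x_t,y_t)$ to the current $S$ and flipping this label with
probability $p$ as well. For $u\in J$, let $S'_{-u}$ be $S'$ without entry $u$, and let $E_u$ be the event that the
minimizers for $S'_{-u}$ disagree on $x_u$. The learner abstains exactly on $E_t$. The entries of $S'$ indexed by $J$ are
i.i.d.\ and independent of the other entries, so all the events $E_u$ have the same probability.

Suppose that $E_u$ holds and that entry $u$ is flipped. By \eqref{eq:opt}, $\opt(S')=\opt(S'_{-u})$. So every minimizer for
$S'$ fits the flipped label and differs from $f^\star$ at position $u$. Hence at most $\Delta(S')$ indices have both
properties. Since $E_u$ is independent of the flip at $u$, we get $p|J|\,\Pp(E_t)\le\kappa$. Therefore
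\[
 \E[\AbsErr]\le2w+\sum_{i=2w+1}^T\frac\kappa{p(i-w+1)}\le2w+\frac\kappa p\log\frac Tw.\qedhere
\]
\end{proof}

\subsection{Known Clean Distribution}\label{app:known}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $V_t$ be the set of hypotheses consistent with all examples before round $t$, and write
$\opt_V(Z):=\min_{f\in V}\err(f,Z)$. One ERM call computes $\opt_{V_t}(Z)$ if we add $|Z|+1$ copies of each past example
to $Z$. Let $Z_j$ consist of $j$ draws from $\mu$ with independent uniform labels. For nonempty $V$, define
\[
 \Phi_j(V):=j/2-\E[\opt_V(Z_j)],\qquad \bar\Phi_h(V):=\frac1h\sum_{j=0}^{h-1}\Phi_j(V).
\]
Neither quantity increases when $V$ shrinks. Let $a_j(V)$ be the probability that the minimizers in $V$ for $Z_j$ disagree
on a fresh draw from $\mu$. By \eqref{eq:opt}, applied to $V$,
\begin{equation}\label{eq:ties}
 \Phi_{j+1}(V)-\Phi_j(V)=a_j(V)/2.
\end{equation}
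Since $\Phi_0=0$, it follows that $0\le\bar\Phi_h\le\Phi_h$ and $\Phi_1\le1/2$.

\paragraph{The learner.}
Put $\lambda:=\lceil d\log_2(2T+1)+3\log_2T\rceil$. In round $t$, estimate $\Phi_h(V_t)$ for each power of two $h\le T$.
By Hoeffding's inequality, $\poly(T)$ trials make all these estimates correct to within $1$ with probability at least
$1-1/T$. In that case, call the round \emph{accurate}. Let $h_t$ be the largest $h$ whose estimate is at most $\lambda+2$,
or $1$ if there is none. Draw $j$ uniformly from $\{0,\dots,h_t-1\}$, draw a fresh $Z_j$, and apply the unanimity rule
within $V_t$. On accurate rounds, $\Phi_{h_t}(V_t)\le\lambda+3$. The other rounds contribute at most $1$ to the expected
total error.

\paragraph{Mistakes.}
A mistake implies $\opt_{V_{t+1}}(Z_j)\ge\opt_{V_t}(Z_j)+1$. Given the past, the estimates and $x_t$, its probability is
therefore at most $\bar\Phi_{h_t}(V_t)-\bar\Phi_{h_t}(V_{t+1})$. For each $h$, the sequence $\bar\Phi_h(V_t)$ is
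nonnegative and nonincreasing. It is at most $\lambda+3$ from the first accurate round with $h_t=h$ onward. So the accurate
rounds contribute at most $(\lambda+3)(\log_2T+1)$ expected mistakes.

\paragraph{Abstentions.}
By \eqref{eq:ties}, the conditional probability of abstaining on a clean round is $2\Phi_{h_t}(V_t)/h_t$. It remains to
show that $h_t$ is large.

Draw $T$ clean instances in advance, and let $V^{(h)}$ be the set of hypotheses that agree with $f^\star$ on the first
$h$ of them. Let $\Gamma$ be the largest number of instances of $Z_h$ on which some $f\in V^{(h)}$ differs from $f^\star$.
Pair these instances with the $h$ clean ones and swap each pair with probability $1/2$. A fixed labeling of the $2h$
instances has no disagreement on the clean side and at least $\lambda$ on the other with probability at most
$2^{-\lambda}$. So $\Pp(\Gamma\ge\lambda)\le(2h+1)^d2^{-\lambda}\le T^{-3}$.

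By Markov's inequality, with probability at least $1-T^{-2}$ over the clean instances, the conditional probability of
$\Gamma\ge\lambda$ is at most $1/T$. The conditional mean of $\Gamma$ is then at most $\lambda+1$. Since
$\opt_{V^{(h)}}(Z_h)\ge\err(f^\star,Z_h)-\Gamma$, we get $\Phi_h(V^{(h)})\le\lambda+1$. With probability at least $1-1/T$,
this holds for all $h\le T$.

On that event, consider an accurate round preceded by $i\ge1$ clean rounds. For each $h\le i$ we have
$V_t\subseteq V^{(h)}$, so $h_t>i/2$. Thus $2\Phi_{h_t}(V_t)/h_t\le4(\lambda+3)/i$. Summing over $i$ gives
$\E[\AbsErr]=O(\lambda\log T)=O(d\log^2T)$.
\end{proof}

\end{document}
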